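# Tenability and Large Cardinals: Playing a Dispute to the End

Claude

*Autonomous unpublished manuscript*

## Abstract

In abstract argumentation, tenability and strong tenability accept a position when its proponent can win a dispute against a consistent opponent. On infinite frameworks, Andrews, San Mauro, and Spoerl define these disputes with two conventions: each move adds finitely many arguments, and the proponent wins after $\omega$ rounds. The resulting disputes are determined, and their outcome is absolute.

We determine the cost of removing these conventions. If disputes continue through limit stages until a player cannot move, then their determinacy on countable frameworks is equivalent to the determinacy of a class of games of continuously coded length. In particular, it implies that there are inner models with infinitely many Woodin cardinals. With finite moves and length $\omega\cdot(n+1)$, for $n\ge1$, it is equivalent to $\mathbf\Pi^1_n$-determinacy. With infinite moves and length $\omega$, disputes are determined, but winning on computable frameworks is complete for the co-inductive sets and is not absolute.

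Finitary frameworks separate the two semantics. There, strong tenability is unchanged when both conventions are removed. Tenability retains its full strength: in one computable finitary framework, the proponent wins the dispute played to the end if and only if $0^\#$ exists.

## 1 Introduction

Dung's abstract argumentation frameworks (AFs) consist of arguments and attacks between them, and a semantics says which sets of arguments can be maintained (Dung 1995). Admissibility asks for one consistent position that answers all attacks. Andrews, San Mauro, and Spoerl (2026), henceforth ASMS, introduced semantics in which the answer may depend on the line of attack. In their *strong tenability* dispute, two players enlarge conflict-free positions in turn, and the proponent must answer every attack that has been made. In their *tenability* dispute, the opponent must also defend himself.

On a finite AF, these rules fully describe a game: play continues until someone cannot move. On an infinite AF, ASMS allow only finite moves and stop after $\omega$ rounds. They prove that the resulting games are determined and absolute, and they note that other definitions are possible. This leaves open what the rules mean when nothing is added to them. Three lines of earlier work bear on this question.

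- Infinite AFs have been studied through automata (Baroni et al. 2013) and computability theory (Andrews and San Mauro 2025; Xu and Luo 2026). Credulous acceptance under the admissible, complete, and stable semantics is $\Sigma^1_1$-complete on computable AFs. It drops to $\Pi^0_1$ when each argument has a computable finite list of attackers.

- Games of transfinite length are closely tied to large cardinals. Games of continuously coded length go back to Steel (1988) and were proved determined from large cardinals by Neeman (2004; 2005). Aguilera and Müller (2020) and Gappo and Müller (2026) calibrate the strength of other long games.

- Set-theoretic strength can appear in games with simple presentations. The closest precedent we know is due to Finkel (2016): determinacy of the Gale–Stewart games specified by two-tape Büchi automata is equivalent to the existence of $0^\#$.

In the last two lines of work, a game comes with a payoff set and a prescribed order of play. A dispute has only an attack graph. The opponent raises objections in any order, and the last player to move wins.

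This paper shows that disputes nevertheless have exactly the strength of a class of continuously coded games. The main construction uses *disjunctive reinstatement*, the pattern that motivated tenability, to force any well-founded order of play on the opponent. A second construction shows that his duty to defend himself makes the same simulation possible when every argument has finitely many attackers.

Section 2 gives two benchmark examples, and Section 3 defines the disputes. Section 4 states the results, Section 5 compares them with results for other semantics, and Section 6 discusses their scope. We work in ZFC throughout.

## 2 Motivation

The two conventions affect which positions are accepted. We write $x\to y$ for an attack and $x\leftrightarrow y$ for a mutual attack. The proponent is Pro (she), and the opponent is Opp (he).

**The late objection ($\mathcal L$).** The argument $a$ is attacked by $b$ and by $t_n,k_n$ for $n\in\omega$. The other attacks are
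$$t_n\leftrightarrow r_n,\quad t_n\leftrightarrow f_n,\quad r_n\leftrightarrow f_n,\quad k_n\leftrightarrow r_n,\quad b\leftrightarrow f_n,\quad b\leftrightarrow k_n.$$
For each $n$, the incompatible objections $b,k_n$ have the incompatible answers $f_n,r_n$. This is disjunctive reinstatement, and $t_n$ asks Pro to choose between the two answers.

The set $\{a\}$ is strongly tenable. Pro answers $t_n$ and $k_n$ with $r_n$ until Opp plays $b$. She then picks an $n$ that she has not used and adopts $f_n$, which also answers $t_n$. Opp can no longer play $k_n$.

Suppose, however, that Opp may first ask all the $t_n$, either in one move or over $\omega$ rounds. If Pro adopts some $f_n$, he wins with $k_n$. Otherwise he wins with $b$. Thus Pro succeeds only because Opp is not allowed to finish his case.

**The infinite commitment ($\mathcal D$).** Let $\mathcal E$ have the attacks
$$b_1,b_2,b_3\to a,\quad c_1,c_2\to b_1,\quad c_3\to b_2,\quad c_4\to b_3,\quad b_2\leftrightarrow b_3,\quad c_1\leftrightarrow c_4,\quad c_2\leftrightarrow c_3.$$
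ASMS observe that $\{a\}$ is tenable in $\mathcal E$, and that it ceases to be tenable when one adds an argument $d$ with $d\leftrightarrow c_i$ for each $i$. Form $\mathcal D$ by adding this $d$, together with arguments $a_n,a_n'$ and attacks $a_n\to d$ and $a_n\leftrightarrow a_n'$ for $n\in\omega$.

**Proposition 2.1.** *In $\mathcal D$, the set $\{a\}\cup\{a_n:n\in\omega\}$ is tenable, but $\{a\}$ is not.*

Pro's infinite opening rules out $d$ merely because Opp would need infinitely many arguments to defend it. So the closure of tenability under subsets (ASMS, Proposition 4.4) does not extend to infinite sets. Allowing infinite moves restores it (Proposition 3.2).

These examples suggest two desiderata for disputes on infinite AFs:

1. A player may advance any consistent body of arguments, finite or infinite.
2. A dispute ends only when a player has no move.

## 3 Notions of Dispute

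For sets $X,Y$ of arguments, $X\succeq Y$ means that $X$ is conflict-free and attacks every member of $Y$ that attacks $X$. An AF is *finitary* if each argument has finitely many attackers. It is *computable* if its set of arguments and its attack relation are decidable. It is *computably finitary* if, in addition, one can compute the finite list of attackers of each argument.

### 3.1 Protocols

**Definition 3.1.** A *strong tenability dispute* about a conflict-free set $A$ has positions $(P,O)$, beginning with $(A,\emptyset)$. Each round has two moves:

1. Opp replaces $O$ by a conflict-free $O'\supseteq O$ containing an attacker of $P$ that $P$ does not attack.
2. Pro replaces $P$ by a set $P'\supseteq P$ with $P'\succeq O'$.

A *tenability dispute* also requires *good faith*: $O'\succeq P$. At limit rounds, both players take the unions of their earlier positions. A player who cannot move loses.

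A dispute has *finite moves* if each move must add finitely many arguments, and *unrestricted moves* otherwise. It has *length* $\lambda$, for an infinite limit ordinal $\lambda$, if Pro wins once $\lambda$ rounds are complete. It is *exhaustive* if there is no such bound. A *free* dispute is exhaustive and has unrestricted moves.

We say that a player *wins* a game if that player has a winning strategy, and that the game is *determined* if someone wins it. A dispute about $a$ is a dispute about $\{a\}$. Finite moves and length $\omega$ give the definitions of ASMS, for which we reserve the words *tenable* and *strongly tenable*.

At the start of every round, including limit rounds, $P\succeq O$. Hence Opp's unanswered attacker is always new, and every exhaustive dispute ends. On finite AFs, the choices of move size and length make no difference.

**Proposition 3.2.** *Under any protocol with unrestricted moves, if Pro wins the dispute about $A$, then she wins the dispute about every $X\subseteq A$.*

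### 3.2 Tagged games

We will compare disputes with the following games. A *real* is an element of $\omega^\omega$.

**Definition 3.3.** At the start of each round $\xi$ of a *tagged game*, player I either stops or announces a *tag* $m_\xi\in\omega$ that he has not used before. If he announces a tag, I and II alternate natural numbers to form a real $y_\xi$. He must stop if no tag remains.

A *run* is a sequence $R=\langle(m_\xi,y_\xi):\xi<\alpha\rangle$ with distinct tags. Its *code* $\ulcorner R\urcorner$ is a real that begins with $1$ and lists, in a fixed format, the tags, their order, and the real attached to each tag. In the game with *payoff* $C\subseteq\omega^\omega$, player I wins a play if the code of the final run lies in $C$.

These are the games of continuously coded length in which the coding function reads only the first move of each round. The set of codes of runs is $\Pi^1_1$.

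## 4 Mathematical Analysis

All proofs appear in the supplementary material.

### 4.1 Playing to the end

**Theorem 4.1.** *The following are equivalent.*

1. *Every free tenability dispute on a countable AF is determined.*
2. *Every free strong tenability dispute on a countable AF is determined.*
3. *Every free tenability dispute about a single argument of a countable finitary AF is determined.*
4. *Every tagged game with Borel payoff is determined.*
5. *Every tagged game with projective payoff is determined.*

*The equivalence also holds with exhaustive disputes with finite moves in place of free disputes.*

A game of length $\omega^2$ is a tagged game in which I loses unless he uses the tags $0,1,2,\dots$ in order. Aguilera and Müller (2020, Theorem 1.1) show that $\mathbf\Pi^1_{n+1}$-determinacy at length $\omega^2$ puts every real in a proper class model of ZFC with $\omega+n$ Woodin cardinals. This gives the following lower bound.

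**Corollary 4.2.** *If all free tenability disputes on countable finitary AFs are determined, then for each $n$ every real lies in an inner model with $\omega+n$ Woodin cardinals.*

The statements of Theorem 4.1 also follow from large cardinals. Neeman (2005) proves determinacy of continuously coded games with a continuous coding function and payoff $\mathbf\Sigma^1_2$ in the codes, which includes (4). It suffices that every real lie in an iterable class model $M$ with ordinals $\tau<\delta<\delta'$ such that $\delta,\delta'$ are Woodin in $M$, $\tau$ is $(\delta+1)$-strong in $M$, and $V^M_{\delta'+1}$ is countable. None of our proofs uses this result.

Bounding the length of the dispute gives a level-by-level correspondence.

**Theorem 4.3.** *Let $n\ge1$. All tenability disputes with finite moves and length $\omega\cdot(n+1)$ on countable AFs are determined if and only if $\mathbf\Pi^1_n$-determinacy holds. The same is true of strong tenability disputes.*

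So determinacy of these disputes at all lengths below $\omega^2$ is projective determinacy. At length $\omega\cdot2$, it says that every real has a sharp (Martin 1970; Harrington 1978). Thus, if ZFC is consistent, it cannot extend the determinacy theorem of ASMS even to the next limit ordinal. One fixed framework already witnesses this.

**Theorem 4.4.** *There is a computable AF with an argument $a$ such that, in every dispute about $a$ that is exhaustive or has length at least $\omega\cdot2$, Opp has no winning strategy, and Pro has one if and only if $0^\#$ exists. For exhaustive tenability disputes, there is such an AF that is computably finitary.*

Countability cannot be dropped from Theorems 4.1 and 4.3, whatever large cardinals exist.

**Proposition 4.5.** *There is an AF of size $\aleph_1$ with an argument $a$ such that no dispute about $a$ that is exhaustive or has length at least $\omega\cdot2$ is determined.*

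### 4.2 Infinite moves

Now keep length $\omega$ and allow unrestricted moves. These games are open for Opp, and hence determined (Gale and Stewart 1953). What fails is absoluteness.

A set $S\subseteq\omega$ is *inductive* over the reals if there is a relation $\rho$, definable in second-order arithmetic, such that
$$m\in S\iff(\exists x_0\,\forall x_1\,\exists x_2\cdots)\ \exists k\ \rho(m,\langle x_0,\dots,x_k\rangle).$$
The quantifier string denotes a game whose moves are reals (Moschovakis 2009, Section 7C). Complements of inductive sets are *co-inductive*.

**Theorem 4.6.**

1. *For either kind of dispute with unrestricted moves and length $\omega$, a set $S\subseteq\omega$ is co-inductive if and only if there are uniformly computable AFs $\mathcal F_m$ such that $S=\{m:\text{Pro wins the dispute about }a\text{ in }\mathcal F_m\}$.*
2. *From a sentence $\varphi$ of second-order arithmetic, one can effectively find a computable AF and an argument $a$ with the following properties. If $\varphi$ is true, Pro wins every dispute about $a$. If $\varphi$ is false, Opp wins every dispute about $a$ with unrestricted moves, within a finite number of rounds depending only on $\varphi$.*

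*Restricted to tenability disputes, both statements hold with computably finitary AFs.*

The second statement constrains every attempt to define tenability on infinite AFs.

**Corollary 4.7.** *Suppose a semantics $\sigma$ has these two properties on computably finitary AFs:*

- *It credulously accepts $a$ whenever Pro wins every tenability dispute about $a$.*
- *It does not credulously accept $a$ whenever Opp can win the free tenability dispute about $a$ in a bounded finite number of rounds.*

*Then truth in second-order arithmetic many-one reduces to credulous $\sigma$-acceptance. If ZFC proves the two properties, then on some computably finitary AF, $\sigma$ gives different verdicts in $L$ and in a Cohen extension of $L$.*

### 4.3 Finitary frameworks

The finitary cases above depend on good faith.

**Theorem 4.8.** *Let $A$ be conflict-free in a finitary AF of any size. Every strong tenability dispute about $A$ with unrestricted moves is determined, and Pro wins it if and only if $A$ is strongly tenable. For finite $A$ in computably finitary AFs, this condition is $\Pi^0_1$.*

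## 5 Comparison to other semantics

On finite AFs, tenability and strong tenability are both PSPACE-complete (ASMS, Theorem 4.6). The following table compares acceptance of a single argument in infinite AFs. The first row is from Andrews and San Mauro (2025). The other rows concern unrestricted moves and length $\omega$.

| Semantics | Computable AFs | Computably finitary AFs |
|---|---|---|
| Admissible, complete, stable (credulous) | $\Sigma^1_1$-complete | $\Pi^0_1$-complete |
| Strong tenability dispute | co-inductive-complete | in $\Pi^0_1$ |
| Tenability dispute | co-inductive-complete | co-inductive-complete |

In the first two rows, finitarity gives compactness, because each objection has only finitely many answers. In the third, Pro can also respond by attacking any of Opp's earlier commitments. Once he holds infinitely many, she has infinitely many relevant responses, even though each argument has finitely many attackers.

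## 6 Discussion

Our results are consistent with the determinacy and absoluteness theorem of ASMS, and show that it needs both conventions. Infinite moves alone destroy absoluteness. Longer disputes alone make determinacy a large cardinal hypothesis. By Corollary 4.7, a provably absolute semantics cannot provably respect both clear victories and short, good-faith refutations from infinite evidence.

The finite ancestor of our constructions is the reduction from quantified Boolean formulas in ASMS. There, each move attacks the preceding one. A limit round has no preceding move, so we need another way to prevent Opp from skipping ahead. The framework $\mathcal L$ supplies it: an early objection $b$ gives up the checks $k_n$ that would expose Pro's excuses $f_n$.

### Conclusions and future work

We have identified the determinacy of free disputes on countable AFs with that of tagged games, but we have not located its exact consistency strength. We also do not know whether it implies the determinacy of all continuously coded games with Borel payoff. Finally, our finitary frameworks contain arguments that attack infinitely many others. It remains open whether ZFC proves the determinacy of free tenability disputes when every argument has finitely many attackers and finitely many targets.

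## 7 Supplementary Material

### 7.1 Omitted proofs in Sections 2 and 3

**Proof of Proposition 2.1.** Against $A=\{a\}\cup\{a_n:n\in\omega\}$, Opp can never play $d$, since good faith would require every $a_n'$. Each $a_n'$ is attacked by $A$. Hence the restriction of any legal move of his to $\mathcal E$ is legal there. Pro wins by following her strategy for $\{a\}$ in $\mathcal E$.

Against $\{a\}$, Opp opens with $\{b_1\}$. Pro's reply $P$ is finite and contains $c_1$ or $c_2$. By symmetry, assume $c_1\in P$. Opp plays $\{b_1,b_3,d\}\cup\{a'_n:a_n\in P\}$, which is finite, conflict-free, and defends itself against $P$. The attackers of $b_3$ are $b_2$ and $c_4$, which conflict with $a$ and $c_1$ respectively. So the move is legal and Pro has no reply. ∎

**Proof of Proposition 3.2.** Let Opp open with $O$ against $X$, and let $O^-$ consist of the members of $O$ not attacked by $A$. If $O^-$ attacks $A$, it is a legal opening against $A$. Pro plays her winning reply to it, which contains $A$ and therefore also answers $O$. If $O^-$ does not attack $A$, then $A\succeq O$, and she plays $A$. In either case, all later moves of Opp are legal in the dispute about $A$, and she follows her winning strategy there. ∎

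### 7.2 Boards and their frameworks

Since our games need not be determined, we must transfer strategies in both directions. Say that a player $Z$ *carries* a game $G$ into a game $H$ if there is a deterministic procedure with these properties:

- It plays for $Z$ in $H$ while conducting a complete play of $G$ on the side.
- In $G$, it supplies the adversary's moves and is told $Z$'s moves when they are due.
- If $Z$ wins the play of $G$, then $Z$ wins the play of $H$.

A winning strategy for $Z$ in $G$ then gives one in $H$. Also, a winning strategy for the adversary in $H$ gives one in $G$: run the procedure against it and use the moves that the procedure supplies. So if both players carry $G$ into $H$, the games are *equivalent*, meaning that each player wins one if and only if that player wins the other. Once the outcome of $H$ is settled, our procedures finish the play of $G$ with default moves.

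**Definition 7.1.** A *board* consists of:

- a nonempty set of *cells*, with a well-founded strict partial order $\lhd$;
- for each cell $e$, an *owner* (Pro or Opp) and a nonempty set $V_e$ of values;
- a set of *goals*, each a nonempty partial assignment of values to cells.

The *board game* builds an assignment $p$, starting from $\emptyset$ and taking unions at limits. While some cell is unfilled, Opp selects an unfilled cell whose predecessors are all filled, and its owner chooses its value. Opp wins a play if the final assignment extends a goal.

Unless stated otherwise, $V_e=\omega$. Both constructions below use the following arguments.

- *Tasks.* A cell $e$ of Pro has one task $t_e$. A cell $e$ of Opp has tasks $t_{e,i}$ for $i\in V_e$. For these tasks, $D(t)$ is the set of predecessors of $e$. Each goal $w$ has a task $t_w$, and $D(t_w)$ is the downward closure of $\operatorname{dom}w$.
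- *Records* $r_{e,i}$, for $i\in V_e$. The record $r_{e,i}$ *matches* $t_e$ or $t_{e,i}$, according to the owner of $e$.
- *Flags* $f_e$, one for each cell.

A task $t$ is *premature* at $p$ if $D(t)\not\subseteq\operatorname{dom}p$. Informally, $f_e$ is Pro's complaint that Opp has skipped $e$.

#### The basic framework

The AF $\mathcal F(B)$ of a board $B$ consists of the tasks, records, and flags, an argument $a$, and a *check* $k_e$ and a *concession* $g_e$ for each cell. Tasks and checks are called *queries*. Every query attacks $a$. All other attacks are mutual, and join:

1. distinct tasks of one cell; $t$ and $k_e$ when $e\in D(t)$;
2. distinct records of one cell; $f_e$ and each $r_{e,i}$; $f_e$ and $g_e$;
3. a record and the task it matches; $r_{e,i}$ and $t_w$ when $e\in\operatorname{dom}w$ and $i\neq w(e)$; each flag and each task; $g_e$ and $k_e$.

In a dispute about $a$, Pro can hold no query. Hence all her attacks are mutual, and good faith is automatic. Moreover, a conflict-free $P\ni a$ satisfies $P\succeq O$ exactly when it attacks every query in $O$.

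**Lemma 7.2.** *Pro carries the game on $B$ into every dispute about $a$ in $\mathcal F(B)$. Opp carries it into every exhaustive dispute about $a$. He also carries it into every dispute about $a$ of length $\lambda$, provided that the goals are finite and $\lhd$ is a well-order of type at most $\lambda$.*

*Proof.* **Pro's procedure.** She maintains a position $p$ of the board game whose filled cells are exactly those with a task in $O$. She holds $a$, the records $r_{e,p(e)}$, and the concessions $g_e$ with $k_e\in O$. When Opp moves to $O'$, she adds the concessions for his new checks. There are then two cases.

Suppose some $t\in O'$ is premature at $p$. She picks an unfilled $e\in D(t)$ and adds $f_e$. Since $k_e$ conflicts with $t$, Opp has not played $k_e$ and never can. So she holds neither $g_e$ nor a record of $e$, and her position is conflict-free. The flag answers all present and future tasks. From now on she adds only concessions, and she never loses.

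Suppose no task in $O'$ is premature. The new tasks of cells belong to distinct unfilled cells, all of which can be selected at $p$. She enters these selections in the board game, with the value $i$ for a task $t_{e,i}$. She obtains her own values from the board game and adds the resulting records. For each $t_w\in O'$ we have $\operatorname{dom}w\subseteq\operatorname{dom}p$, so one of her records attacks $t_w$ unless $w\subseteq p$. Thus her reply is legal unless she has lost the play of the board game.

She answers finite moves with finite moves, and her invariant is preserved at limits.

**Opp's procedure.** He maintains that $P$ contains $r_{e,p(e)}$ for every filled $e$, and that $O$ consists of non-premature tasks, at most one per cell. He repeatedly applies the first of these rules that fits.

(a) *$P$ contains a flag $f_e$.* Then $e$ is unfilled, so $k_e$ conflicts with nothing in $O$. He plays $k_e$. Its attackers are queries and $g_e$, none of which Pro can hold. He wins.

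(b) *Some goal $w$ satisfies $w\subseteq p$.* He plays $t_w$. No record that Pro can hold attacks it. So the move is legal, and she must lose or play a flag, after which (a) applies.

(c) *Some cell is unfilled.* Let $e$ be his next selection in the board game. Let $t$ be $t_e$ if Pro owns $e$, and $t_{e,i}$ if he owns it and chooses $i$. He plays $t$, unless $P$ already attacks it. Either Pro loses, or she now holds a flag and (a) applies, or she holds a record matching $t$. In the last case he counts $e$ as filled with the value of that record.

The invariant is preserved at limits. If the board play reaches a goal, he wins the dispute. Each move adds one argument, and each cell takes at most one round. Under the last hypothesis of the lemma, a goal that is reached is reached before stage $\lambda$, and he then needs at most two more rounds. ∎

#### The finitary framework

Let $B$ have countably many cells and goals, with every $V_e=\omega$. We first make its values binary.

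Replace each cell by a sequence of pairwise incomparable cells with values in $\{0,1\}$, keeping the owner and the order between the original cells. The constant zero sequence codes $0$, and any sequence beginning with $0^i1$ codes $i+1$. Each goal becomes one possibly infinite goal. Finally, add pairwise incomparable binary cells $s_0,s_1,\dots$, owned by Pro, below all other cells. These form the *scaffold*.

The new board is equivalent to $B$. Opp carries the old game into the new one by selecting the scaffold first, and then all the bits of each cell that he selects. Pro enters one of her own cells in the old game when its first bit is selected, and uses a code of her value. She enters a cell of Opp as soon as all its bits are filled.

Enumerate the new cells as $e_0,e_1,\dots$, with $e_{2n}=s_n$. The AF $\mathcal F^*(B)$ contains:

- the tasks, records, and flags of the new board;
- a check $k_c$ and a concession $g_c$ for each record or flag $c$;
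- *roots* $a=a_0,a_1,\dots$ and *links* $z_0,z_1,\dots$;
- four arguments $x_0,x_1,b_0,b_1$.

Enumerate the queries, again meaning tasks and checks, as $q_0,q_1,\dots$. The following pairs of queries *clash*:

- $t_{e,0}$ and $t_{e,1}$;
- $t$ and $k_{f_e}$, when $e\in D(t)$;
- $t_w$ and $k_{r_{e,i}}$, when $e\in\operatorname{dom}w$ and $i\ne w(e)$.

The attacks are exactly these:

1. $q_n\to a_n$, $z_n\to a_n$, and $z_n\leftrightarrow a_{n+1}$.
2. $q_m\to q_n$ when $m<n$ and the two queries clash.
3. Each record attacks the task it matches. If Pro owns $e$, then $r_{e,0}\leftrightarrow r_{e,1}$.
4. $k_c\to c$ and $k_c\leftrightarrow g_c$.
5. $f_e$ attacks $r_{e,0}$, $r_{e,1}$, and $g_{f_e}$. The flag $f_{e_m}$ attacks the tasks of $e_j$ whenever $m\le j+2$. The flag $f_{s_0}$ also attacks every $t_w$.
6. Each $x_i$ attacks every task, and $b_i\to x_i$. The other four pairs from $\{x_0,x_1,b_0,b_1\}$ attack each other.

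Every argument has finitely many attackers. Note that $f_e$ attacks the tasks of $e$ itself, and that its only attacker is $k_{f_e}$. The arguments $x_0,x_1$ give Pro one round of respite, during which she can attack Opp with a flag.

**Lemma 7.3.** *Pro carries the game on the new board into every tenability dispute about $a$ in $\mathcal F^*(B)$. Opp carries it into every exhaustive tenability dispute about $a$.*

*Proof.* **Pro's procedure.** She answers each link $z_n$ with $a_{n+1}$ and each check $k_c$ with $g_c$. As before, she maintains a position $p$ whose filled cells are those with a task in $O$, and she holds the records $r_{e,p(e)}$.

We first identify the attacks she must answer. No flag in Opp's position attacks any of these arguments. Indeed, if she holds a record of $e$, then he holds a task of $e$, which conflicts with $f_e$. If she holds $g_{f_e}$, then he holds $k_{f_e}$, which also conflicts with $f_e$. Every other attack on her roots, records, and concessions is mutual or comes from a link or a query. So only his tasks remain to be answered.

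Let Opp move to $O'$, and suppose some $t\in O'$ is premature at $p$. Then $D(t)$ is nonempty, so it contains the scaffold. Let $e$ be the first unfilled scaffold cell, if there is one, and otherwise any unfilled member of $D(t)$. The flag $f_e$ attacks a task in $O'$:

- If $e=s_0$, it attacks $t$.
- If $e=s_{n+1}$, it attacks the task of the filled cell $s_n$.
- Otherwise the whole scaffold is filled, and it attacks the task of $s_n$ for all large $n$.

Since $b_0$ and $b_1$ conflict, there is an $i$ with $b_i\notin O'$. Pro adds $f_e$ and $x_i$. She holds no record of $e$. She also does not hold $g_{f_e}$, since $k_{f_e}$ clashes with $t$. So her position is conflict-free. The argument $x_i$ answers all tasks and all its own attackers in $O'$, while $f_e$ has no attacker in $O'$. Her move is therefore legal. Good faith now requires Opp to play $k_{f_e}$, which clashes with $t$. He cannot move.

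Suppose instead that no task in $O'$ is premature. Consider any $t_w\in O'$ and any $e\in\operatorname{dom}w$. The cell $e$ is already filled, so Pro's record $r=r_{e,p(e)}$ attacks a task in $O$. By good faith, $O'$ attacks $r$. Every attacker of $r$ other than $k_r$ attacks that same task, so $k_r\in O'$. Since $k_r$ cannot clash with $t_w$, we get $p(e)=w(e)$.

Thus, unless Pro has lost the board play, $O'$ contains no task of a goal. She answers the new tasks of cells with records, as in Lemma 7.2. Again finite moves get finite replies, and the invariant is preserved at limits.

**Opp's procedure.** He first makes Pro adopt every root. While some root is missing, he plays $z_n$ for the least $n$ with $a_{n+1}\notin P$. This attacks $a_n\in P$, and its only attacker is $a_{n+1}$, which it attacks back. After at most $\omega$ rounds, Pro has lost or holds every root. With unrestricted moves, he can achieve this in one round by playing all the links. From then on she can hold no query.

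He now follows rules (b) and (c) of Lemma 7.2. In each move he also plays $k_r$ for every record $r\in P$ that attacks one of his tasks. Whenever Pro answers a task with a record, he counts its cell as filled. Consequently every such $r$ agrees with $p$, and $k_r$ clashes with no $t_w$ such that $w\subseteq p$.

As long as $P$ contains no flag and no $x_i$, these moves are legal. The new task is an unanswered attack on a root. His tasks are attacked in $P$ only by records, which his checks attack. His checks and links are attacked in $P$ only mutually. In rule (b), Pro can answer $t_w$ only with a flag or some $x_i$.

Rule (a) is replaced by the following rule, which applies as soon as $P$ contains a flag or some $x_i$. Along with the checks of records just described, he plays:

- $k_f$ for each flag $f\in P$ that attacks one of his tasks;
- $k_f$ for at least one flag $f\in P$, if there is one;
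- $b_i$, if $x_i\in P$.

Each flag in $P$ belongs to an unfilled cell, and none of his tasks is premature. So these checks clash with nothing he holds. Pro holds at most one $x_i$. The move is therefore conflict-free and in good faith.

Pro cannot attack $k_f$, since she holds no query and $g_f$ conflicts with $f$. She cannot attack $b_i$, since $b_{1-i}$ and $x_{1-i}$ both conflict with $x_i$. So the move contains an attack that she has not answered and cannot answer, and he wins.

Finally, each of his tasks was unattacked by $P$ when he played it. So the new defenses he needs in a round concern only arguments from Pro's immediately preceding move, and he needs none at a limit round. His moves are therefore finite whenever hers are. ∎

For the effective boards used in Theorems 4.4 and 4.6, the cells, owners, goals, and relations $e\in D(t)$ are uniformly decidable. Then $\mathcal F(B)$ is computable and $\mathcal F^*(B)$ is computably finitary, uniformly in $B$.

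#### Tagged games as boards

A board has a fixed order, whereas the order of the tags is chosen during play. The next lemma bridges this difference.

**Lemma 7.4.** *Every tagged game with projective payoff $C$ is equivalent to the game on a board with countably many cells, value sets $\omega$, and finite goals.*

*Proof.* For each $m\in\omega$, the board has a *session* $m$, which is a chain of type $\omega\cdot2$. Its first $\omega$ cells belong to Opp and form a real $h_m$, the *header*. The next $\omega$ cells alternate between Opp and Pro and form a real $y_m$, the *body*. Cells in different sessions are incomparable. Session $m$ is *active* if $h_m(0)=1$.

Let $\Phi$ say that there is a run $R^*$, called a *witness*, such that:

- $\ulcorner R^*\urcorner\in C$;
- the tags of $R^*$ are exactly the active sessions;
- for each tag $m$, the header $h_m$ codes the part of $R^*$ before $m$, and the real attached to $m$ is $y_m$.

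This is a projective condition on $(h,y)=(h_m,y_m)_{m\in\omega}$. So it has the form
$$Q_1u_1\cdots Q_ku_k\ \ (h,y,u_1,\dots,u_k)\in U,$$
with $U$ open and the $u_j$ ranging over reals. Above all sessions, put $k$ successive chains of type $\omega$ for $u_1,\dots,u_k$. Opp owns the existential ones and Pro the universal ones. The goals are the nonempty finite assignments that guarantee membership in $U$. Once the sessions are full, Opp wins the rest of the game if $\Phi$ holds, and Pro wins it otherwise.

**Opp carries the tagged game, as player I.** When I announces $m$ after the run $R$, Opp writes $h_m=\ulcorner R\urcorner$ and plays the round in the body of session $m$. When I stops, Opp makes all remaining sessions inactive and completes them. If I wins the play, its run witnesses $\Phi$.

**Pro carries the tagged game, as player II.** She maintains the run $R$ of completed rounds and at most one *current* session. She puts $0$ in her cells of inactive sessions.

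Before each selection in the sessions, and once more when they are full, she inspects the board. If the current session is full, she appends its round to $R$, and it ceases to be current. Let $N$ be the set of active sessions that have a full header and are not tags of $R$. Call the situation *regular* if $N=\emptyset$, or if $N=\{m\}$ and $h_m=\ulcorner R\urcorner$. In the latter case $m$ is already current, or it becomes current and she enters it as I's next tag. She copies moves between the current body and the tagged game.

Up to and including the first irregular inspection, any eventual witness $R^*$ must extend $R$. Indeed, each tag $m$ of $R$ is active. Its header codes both the part of $R$ before $m$ and the part of $R^*$ before $m$, and both runs attach the real $y_m$ to it.

Suppose every inspection is regular. When the sessions are full, the active ones are exactly the tags of $R$, and she lets I stop. The only possible witness is $R$ itself. So $\Phi$ fails if II wins the play.

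Otherwise, consider the first irregular inspection. If a witness $R^*$ eventually exists, the headers of the members of $N$ must code distinct initial segments of $R^*$ that extend $R$. By irregularity, one of them must code a proper extension of $R$. If no such header is present, $\Phi$ is already bound to fail.

If one is present, let $(m,y)$ be the round following $R$ in the run it codes. Any witness must contain this round, so session $m$ must end up active with body $y$. But $m$ is not a tag of $R$, and every full active session is a tag of $R$. Hence session $m$ is either inactive or not yet full. In the second case it has an unfilled cell of Pro, which she will fill in disagreement with $y$. Either way $\Phi$ fails, and she wins. ∎

### 7.3 Omitted proofs in Section 4

**Proof of Theorem 4.1.** The argument applies both to finite and to unrestricted moves. The implications (5)⇒(4) and (1)⇒(3) are immediate. Lemmas 7.4 and 7.2 give (2)⇒(5), and Lemmas 7.4 and 7.3 give (3)⇒(5).

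It remains to derive (1) and (2) from (4). Take the arguments to be natural numbers, and represent each round of the dispute by two rounds of a tagged game. In the first, I announces $2b$, and his moves spell out a legal move $O'$ in which $b$ is an unanswered attacker of $P$. In the second, he announces $2b+1$, and II's moves spell out a legal reply $P'$. Opp's unanswered attackers are always new, so the required tags are always available.

Player I wins a play if these rules are broken and the first violation is by II. Thus he loses if he stops before any violation. This game is equivalent to the exhaustive dispute, by direct translation of moves.

The position before a given tag is the union of $(A,\emptyset)$ with the sets spelled out at earlier tags. It is therefore arithmetical in the code of the run and in $A$. Legality is arithmetical in these data and the AF. So the payoff is Borel, and (4) applies. ∎

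**Proof of Theorem 4.3.** Assume $\mathbf\Pi^1_n$-determinacy. We use the standard backward induction for games shorter than $\omega^2$. Code the finite additions by natural numbers, and let Opp win a play if the first illegal move is by Pro.

A position after $\omega\cdot n$ rounds is a real $x$. The remaining game is open for Opp, with rules arithmetical in $x$, the AF, and the initial set. It is determined, and the set of $x$ from which Opp wins is $\mathbf\Pi^1_1$.

Suppose every position after $\omega\cdot(j+1)$ rounds is determined, and the positions won by one of the players form a $\mathbf\Pi^1_k$ set, where $k\le n$. From a position after $\omega\cdot j$ rounds, the game of reaching that set is determined by hypothesis. Using choice to append winning strategies, we see that this position is determined too. The positions at this level won by that player form a $\mathbf\Sigma^1_{k+1}$ set, so those won by the other form a $\mathbf\Pi^1_{k+1}$ set. After $n$ steps, with $k=1,\dots,n$, we reach the initial position.

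Conversely, consider a $\mathbf\Pi^1_n$ game of length $\omega$. The payoff of one of its players has the form
$$\{x:Q_1u_1\cdots Q_nu_n\ (x,u_1,\dots,u_n)\in U\},$$
where $U$ is open and the quantifiers alternate, ending with $\forall$. Give that role to Opp on a board of type $\omega\cdot(n+1)$. The first $\omega$ cells hold $x$. The later blocks hold the $u_j$, with owners and goals as in Lemma 7.4. This board game is equivalent to the given game. By Lemma 7.2, it is also equivalent to either kind of dispute of length $\omega\cdot(n+1)$ on the countable AF $\mathcal F(B)$. ∎

**Proof of Theorem 4.4.** By Martin (1970) and Harrington (1978), there is a lightface $\Pi^1_1$ set $H$ such that, in the length-$\omega$ game with payoff $H$, player I has no winning strategy, and II has one if and only if $0^\#$ exists. See also Jech (2003, Chapter 33).

Write $x\in H\iff\forall u\,\exists j\ \theta(x{\restriction}j,u{\restriction}j)$, with $\theta$ decidable and $j\ge1$. Use the board of type $\omega\cdot2$ from the preceding proof, with Opp as I and with the finite assignments satisfying $\theta$ as goals. Lemma 7.2 gives the computable example, and Lemma 7.3 gives the computably finitary one. ∎

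**Proof of Proposition 4.5.** We encode a well-known undetermined game. Fix a stationary and co-stationary set $S\subseteq\omega_1$. On a board of type $\omega+3$, the players alternate countable ordinals $\alpha_0,\alpha_1,\dots$. Then Opp chooses $\delta<\omega_1$, and Pro chooses $\beta<\omega_1$ and $n<\omega$.

Opp wins if $\delta\in S$, $\alpha_n<\delta$, and either $\beta\ge\delta$ or some $\alpha_m\ge\beta$. This condition is given by $\aleph_1$ finite goals. He wins the last three moves exactly when $\sup_m(\alpha_m+1)\in S$, and Pro wins them otherwise.

For any strategy of either player, the countable limit ordinals closed under its first $\omega$ moves contain a club. The adversary picks one on the favorable side of $S$ and plays a sequence cofinal in it. So the board game is undetermined. Now apply Lemma 7.2. ∎

**Proof of Theorem 4.6.** Consider a board divided into at most $\omega$ successive *layers*. Each layer is a countably infinite set of incomparable cells with one owner, and the goals are finite. In the *layer game*, the owners fill whole layers in order. This game is open for Opp, and hence determined.

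If Pro wins the layer game, she wins the board game by fixing the values of each of her layers when its first cell is selected. She therefore wins every dispute about $a$ in $\mathcal F(B)$, and every tenability dispute about $a$ in $\mathcal F^*(B)$.

Suppose Opp wins the layer game and moves are unrestricted. In rule (c), he plays all the required tasks of a layer at once, omitting those already attacked. They belong to different cells and none is premature, so his invariants and the legality arguments are unchanged. Binary coding preserves layers, the scaffold adds one layer, and the roots take one round. Thus, if a goal is reached within $k$ layers, he wins within $k+4$ rounds. This holds for either kind of dispute in $\mathcal F(B)$ and for tenability disputes in $\mathcal F^*(B)$.

For (2), write $\neg\varphi$ as $Q_1u_1\cdots Q_ku_k\,\psi$, with $\psi$ a $\Sigma^0_1$ formula. Use one layer for each $u_j$, giving the existential layers to Opp. The set defined by $\psi$ is generated by a decidable set of finite assignments, which we take as the goals. Opp wins the layer game exactly when $\varphi$ is false.

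For (1), a dispute of length $\omega$ is a game on reals that is open for Opp and has arithmetical rules. So the set of $m$ for which Pro wins is co-inductive.

Conversely, let $\rho$ witness that the complement of $S$ is inductive. We may assume that $\rho$, once true of a sequence, remains true of its extensions. Write it with a fixed finite string of alternating real quantifiers, starting with $\exists$, followed by a $\Sigma^0_1$ matrix.

Use $\omega$ layers, alternating between Opp and Pro. Each layer of Opp has an extra cell in which he may say "stop". The layers before his first "stop" are read as $x_0,x_1,\dots$. Starting with the layer in which he says it, the layers are read as the quantified reals of $\rho$. He wins if he stops and the matrix holds.

This condition is $\Sigma^0_1$ uniformly in $m$, so it is generated by uniformly decidable finite goals. Opp can win after stopping exactly when $\rho$ holds of the preceding layers. Hence he wins the layer game exactly when $m\notin S$. ∎

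**Proof of Corollary 4.7.** On the finitary AF given by Theorem 4.6(2), $\sigma$ accepts $a$ if and only if $\varphi$ is true. For the second claim, take $\varphi$ to be "every real is constructible". This sentence of second-order arithmetic holds in $L$ and fails in a Cohen extension of $L$, while the computable AF is the same in both. ∎

**Proof of Theorem 4.8.** Define the *lost* pairs $(P,O)$ inductively by two rules:

1. $(P,O)$ is lost if $P$ is not conflict-free.
2. $(P,O)$ is lost if some $b$ attacks $P$, the set $O\cup\{b\}$ is conflict-free, and $(P\cup\{c\},O\cup\{b\})$ is lost for every attacker $c$ of $b$.

Since the AF is finitary, every lost pair has a finite derivation. Induction on derivations gives two facts:

- *Monotonicity.* A lost pair remains lost when $P$ grows or $O$ shrinks.
- *Finite character.* If $(P,O)$ is lost, then $(P_0,O)$ is lost for some finite $P_0\subseteq P$.

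Together they imply that the union of an increasing chain of pairs that are not lost is not lost.

Suppose $(A,\emptyset)$ is lost. Opp keeps a node $(P_0,O_0)$ of a derivation with $P_0\subseteq P$ and $O\subseteq O_0$. Since $P$ is conflict-free, this node uses the second rule, with some argument $b$. He plays $b$, unless $P$ already attacks it. If Pro survives, she holds an attacker $c$ of $b$, and he passes to the corresponding child. The derivation is finite, so he wins in finitely many rounds, adding one argument at a time.

Suppose $(A,\emptyset)$ is not lost. Pro maintains that $(P,O)$ is not lost. After Opp moves to $O'$, the pair $(P,O')$ is not lost, by monotonicity. If $b\in O'$ is an unanswered attacker of $P$, the failure of the second rule gives an attacker $c$ of $b$ such that $(P\cup\{c\},O')$ is not lost. She adds $c$ and repeats, taking unions at limits, until no unanswered attacker remains in $O'$. The result is a legal reply, and it adds finitely many arguments if $O'$ is finite. The invariant also survives limit rounds.

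So Pro wins the disputes with unrestricted moves, and the dispute with finite moves and length $\omega$, exactly when $(A,\emptyset)$ is not lost. Otherwise Opp wins all of them. Finally, for finite $A$ in a computably finitary AF, the existence of a finite derivation is $\Sigma^0_1$. ∎
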